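# Single-Sink Buy-at-Bulk with Edge Connectivity Requirements: Hardness and a Nearly Matching Algorithm

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In protected single-sink buy-at-bulk, each of $h$ terminals in an undirected graph of size $n$ sends its demand to a root along $k$ *edge-disjoint* paths, and each edge charges its own sub-additive function of its load. There is an $O(\log h)$-approximation when $k=1$, and a 2-approximation for every $k$ when edges have only fixed charges. We show that protection and economies of scale together make the problem far harder. When $k$ is part of the input and demands are written in binary, there is no $2^{\log^{1-\epsilon}n}$-approximation unless NP has quasi-polynomial time algorithms.

We also determine the parameters responsible. Let $D$ be the largest demand. We give a randomized algorithm with ratio $O(\log^2 h\cdot\min\{k\log^5 n,\ \log 2D\})$. Conversely, no ratio $(k+\log D)^{1-\epsilon}\,2^{\log^{1-\epsilon}n}$ is possible unless NP has randomized quasi-polynomial time algorithms. Under that assumption, the exponents of $k$ and $\log D$ in our ratio are both optimal.

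## 1 Introduction

Let $G=(V,E)$ be an undirected multigraph with a root $r$ and a set $T\subseteq V\setminus\{r\}$ of $h$ terminals, and let $n=|V|+|E|$. Terminal $t$ has an integer demand $d_t\in[1,D]$. A *routing* chooses $k$ edge-disjoint $t$–$r$ paths for every terminal $t$ and sends $d_t$ units on each. An edge $e$ with load $x>0$ costs $c_e+\ell_e x$, where $c_e\ge0$ is its *fixed charge* and $\ell_e\ge 0$ is its *length*. Unused edges cost nothing. We call the problem of finding a cheapest routing EC-$k$-BUY-AT-BULK.

This form captures arbitrary monotone sub-additive edge costs $f_e$ within a factor of 3. Replace $e$ by a free edge in series with $O(\log 2hD)$ parallel edges, the $i$th having fixed charge $f_e(2^i)$ and length $f_e(2^i)/2^i$. Each of these charges at least $f_e(x)$ for load $x$, and the one with $2^i\le x<2^{i+1}$ charges at most $3f_e(x)$.

**Motivation:** Each of the two ingredients is well understood alone. If all lengths are zero, Jain's algorithm [15] gives a 2-approximation for every $k$. If $k=1$, there is an $O(\log h)$-approximation for arbitrary demands [21], recently extended to the multicommodity setting [12]. The single-sink problem with $k=1$ is $\Omega(\log\log n)$-hard [9].

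Their combination was introduced by Antonakopoulos *et al.* [1] to model fault tolerance in optical networks. For $k=2$, poly-logarithmic ratios were obtained for uniform costs by Gupta, Krishnaswamy and Ravi [14], and for general costs by Chekuri and Jain [5]. For every fixed $k$, Chekuri and Korula [6] adapted the inflated greedy algorithm of [3] and obtained a single-sink ratio of $\log D\cdot2^{O(\sqrt{\log h})}$, even for vertex-disjoint paths.

The guarantee in [6] has two features that are absent when $k=1$: it depends on $k$, and it depends on $D$. For vertex-disjoint paths, some dependence on $k$ is inherited from the underlying connectivity problem, which is $k^{1/5-\epsilon}$-hard under randomized reductions [22]. For edge-disjoint paths there is no such explanation. One might therefore expect a common generalization of [15] and [21], with a poly-logarithmic ratio that depends on neither parameter. We show that, under standard assumptions, either dependence can be removed but not both.

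**Results and Technical Contributions:** We prove the following for EC-$k$-BUY-AT-BULK, with $k$ part of the input and demands in binary. Here $\epsilon\in(0,1)$ is any constant.

- There is no approximation within $k^{1-\epsilon}2^{\log^{1-\epsilon}n}$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$.
- There is no randomized approximation within $(k+\log D)^{1-\epsilon}2^{\log^{1-\epsilon}n}$ unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$.
- There is a randomized $O(\log^2h\cdot\min\{k\log^5n,\ \log 2D\})$-approximation, relative to the natural LP.

The hard instances have super-polynomial demands, as the third result shows they must. The lower bounds carry over to vertex-disjoint paths and to the multicommodity problem. The algorithm is only for edge-disjoint paths and a single sink.

Both directions pass through a *priority* connectivity problem, in which terminals see nested sets of edges. For the lower bound, we give each terminal a private network that interacts with the others only through shared edges of fixed charge 1. Lengths hide the networks of terminals with smaller demand. Networks of terminals with larger demand cannot be hidden in this way, so we make the terminal's own paths saturate every entrance to them. To reach the exponent $1-\epsilon$, we construct a covering problem whose gap is nearly linear in the size of one constraint.

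For the upper bound, we reduce buy-at-bulk to the priority problem and raise the connectivity one unit at a time. The main difficulty is to convert the LP solution into paths that serve many priority levels at once.

Several ingredients come from earlier work. Blocking routes with zero-cost paths is the padding method of [17, 7, 2]. The link between priorities and buy-at-bulk for $k=1$ appears in [9]. Our labels are linear sketches, similar in spirit to the Grassmann encoding [16], and we subsample constraints as in [20]. Connecting a terminal to other terminals is the augmentation idea of [6, 10]. Treating small cuts as a set cover instance follows [13], and our handling of Steiner vertices is modeled on Lipschitz extension by partitions of unity [18].

## 2 Priority Connectivity

An instance of PRIORITY-$k$-CONNECTIVITY has levels $1,\dots,p$. Terminal $t$ has a level $q(t)$, and each level has a terminal, so $p\le n$. Edge $e$ has prices $\infty\ge c_1(e)\ge\dots\ge c_p(e)\ge0$. Buying $e$ at level $i$ costs $c_i(e)$ and places it in the graphs $H_i,\dots,H_p$. Every terminal $t$ needs $k$ edge-disjoint paths to $r$ in $H_{q(t)}$. The case $k=1$ is the priority Steiner tree problem [4].

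Write $X_q(e)=\sum_{i\le q}x_{e,i}$, and let $\Lambda$ be the optimum of the following relaxation.

$$\textbf{LP-Priority}\qquad \min\sum_{e,i}c_i(e)x_{e,i}$$

$$X_{q(t)}(\delta(S))\ge k\quad(t\in T,\ t\in S\subseteq V\setminus\{r\}),\qquad X_p(e)\le1,\qquad x\ge0.$$

PROPOSITION 1. *A solution of cost at most $2p\Lambda$ can be found in polynomial time.*

*Proof.* The vector $X_q$ fractionally $k$-connects the terminals of level $q$ to $r$, and costs at most $\Lambda$ under $c_q$. Jain's algorithm [15] finds an integral solution of at most twice this cost. Buy it at level $q$, for each $q$. ∎

We now seek a ratio independent of $p$. Assume $n\ge16$ and $\Lambda>0$; if $\Lambda=0$, buy the support of $x$. Scale prices so that $\Lambda=n$, and add 1 to every price. Then $x$ costs at most $2\Lambda$. Replace prices above $4n$ by $\infty$ and set the corresponding variables to zero, which removes total mass at most $1/2$. Finite prices now lie in $[1,4n]$, and every cut constraint holds with $k-1/2$ in place of $k$. Let $\mathrm{dist}_q$ denote distance under $c_q$.

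Suppose every terminal already has $j$ paths, where $1\le j<k$. Let $U_q$ be the vertex set of the component of $r$ in $H_q$. Let $E_q$ consist of all edges of $G$ except the edges of this component. Call $(q,A)$ *deficient* if $A\subseteq U_q\setminus\{r\}$ contains a terminal of level $q$ and exactly $j$ edges of $H_q$ leave $A$. These edges determine $A$, because the component is connected. Hence there are at most $n^{j+1}$ deficient pairs.

A *link* is a set of edges, each with a level at which it is to be bought. Its price is the sum of these purchases. It *repairs* $(q,A)$ if its edges of level at most $q$ contain a walk in $E_q$ from $A$ to $U_q\setminus A$. Such a walk adds an edge to every cut $\delta(S)$ with $S\cap U_q=A$, besides the $j$ edges leaving $A$. So once all deficient pairs are repaired, every terminal has $j+1$ paths.

LEMMA 2. *In polynomial time one can find links with weights $y\ge0$ such that $\sum y\cdot\mathrm{price}=O(\log^3n)\Lambda$, and the links repairing any given deficient pair have total weight at least $(k-j)/4$.*

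> AUGMENT-BY-LINKS:
> 1. Take the terminals in order of increasing level. At level $q(t)$, buy a shortest path from $t$ to $r$ or to an earlier terminal.
> 2. For $j=1,\dots,k-1$: buy each link of Lemma 2 independently with probability $\min\{1,\ 4(j+3)y\ln n/(k-j)\}$. If some terminal lacks $j+1$ paths, discard this sample and draw again.

THEOREM 3. AUGMENT-BY-LINKS *finds a feasible solution of expected cost $O(k\log^5n)\Lambda$.*

*Proof.* Consider the terminals that pay an amount in $[2^i,2^{i+1})$ in Step 1, and set $\pi_t(v)=(2^{i-1}-\mathrm{dist}_{q(t)}(t,v))^+$. Distances do not increase with the level, so these functions have disjoint supports and vanish at $r$. Integrating the cut constraints gives
$$\sum_{e=uv}X_{q(t)}(e)\,|\pi_t(u)-\pi_t(v)|\ge2^{i-2}.$$
An edge contributes to at most two of these sums, each time at most $\sum_{i'}c_{i'}(e)x_{e,i'}$. These terminals therefore pay $O(\Lambda)$ in total, and Step 1 costs $O(\Lambda\log n)$.

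In stage $j$, a given deficient pair stays unrepaired with probability at most $n^{-j-3}$. A sample thus succeeds with probability at least $1-n^{-2}$. Its expected cost is $O(k\log^4n/(k-j))\Lambda$. Summing over $j$ proves the theorem. ∎

### 2.1 Constructing the Links

We prove Lemma 2. Each vertex will receive a distribution over short walks to $U_q$. The distribution must vary smoothly along edges, and it must change substantially only a few times as $q$ grows. A link will consist of an edge and one such walk from each of its ends.

**Centers.** Let $\rho_q(u)=\mathrm{dist}_q(u,U_q)$. This is non-increasing in $q$, and lies in $[1,4n^2]$ when it is positive and finite.

A *center* is a pair $\gamma=(z,\sigma)$, where $z\in V$ and $\sigma\in[1,8n^2)$ is a power of two. There are at most $n^2$ centers. A center is *open* at level $q$ if $\rho_q(z)\le\sigma$. At the first such level, fix a shortest path $Q_\gamma$ from $z$ to $U_q$. At this and every later level $q$, the *exit* of $\gamma$ is the first vertex of $U_q$ on $Q_\gamma$.

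Suppose $0<\rho_q(u)<\infty$. Put $\theta=5\ln n$, and give each open center the score and weight
$$\phi_q(u,\gamma)=\frac{8\,\mathrm{dist}_q(u,z)}{\sigma}+\log_2\sigma,\qquad w_q(u,\gamma)=e^{-\theta\phi_q(u,\gamma)}.$$
Other centers have weight 0. Let $Z_q(u)$ be the total weight, and let $\mu_q(u,\gamma)=w_q(u,\gamma)/Z_q(u)$.

Let $\bar\sigma$ be the least power of two that is at least $\rho_q(u)$. The center $(u,\bar\sigma)$ is open and has score $\log_2\bar\sigma$. Call an open center *near* $u$ if its score is at most $\log_2\bar\sigma+1$. The remaining centers have total probability at most $n^2e^{-\theta}=n^{-3}$.

A near center has $\sigma=2^{-a}\bar\sigma$ for an integer $a\ge-1$, and $\mathrm{dist}_q(u,z)\le2^{-a}(a+1)\bar\sigma/8\le\bar\sigma/8$. Thus $\sigma\ge\rho_q(z)>3\bar\sigma/8$, which forces $\sigma\ge\bar\sigma/2$. So every near center satisfies
$$\rho_q(u)/2\le\sigma<4\rho_q(u),\qquad \mathrm{dist}_q(u,z)\le\sigma/4.\tag{1}$$

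**Tails.** At the first level where $\gamma$ is near $u$, define the *tail* of $(u,\gamma)$ as a shortest $u$–$z$ path followed by $Q_\gamma$, to be bought at that level. Its price is at most $5\sigma/4$.

Now let $q$ be any level where $\gamma$ is near $u$. By (1), the tail has price at most $5\rho_q(u)$. Its $u$–$z$ part has $c_q$-length at most $\sigma/4<\rho_q(u)$, so the tail first meets $U_q$ at the exit of $\gamma$.

If $u\in U_q$, let $\mu_q(u,\cdot)$ put all its mass on a special center belonging to $u$. This center is near $u$, and has exit $u$ and an empty tail.

**Links.** Let $e=uv$ and $x_{e,i}>0$, and write $c=c_i(e)$. For levels $q\ge i$ where $\rho=\min\{\rho_q(u),\rho_q(v)\}$ is finite, define
$$\kappa_q=\min\{1,\ 16\theta c/\rho\},$$
with $\kappa_q=1$ if $\rho=0$. The link $(e,i,\gamma,\gamma')$ consists of $e$ at level $i$ and the tails of $(u,\gamma)$ and $(v,\gamma')$. Its weight is
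$$y=x_{e,i}\cdot\max_q\ \kappa_q\,\mu_q(u,\gamma)\,\mu_q(v,\gamma').$$
The maximum is over levels $q\ge i$ where $\gamma$ is near $u$ and $\gamma'$ is near $v$. If there is no such level, the link is omitted. There are polynomially many links, and it suffices to compute their weights from above within a factor of 2.

**Cost.** At every level in this maximum, the link has price at most $10\rho+6c$, so $\kappa_q\cdot\mathrm{price}=O(\theta c)$. The cost bound therefore follows from
$$\sum_{\gamma,\gamma'}\max_q\ \mu_q(u,\gamma)\mu_q(v,\gamma')=O(\log^2n).\tag{2}$$

To prove (2), note that each $w_q(u,\gamma)$ is non-decreasing in $q$ while $0<\rho_q(u)<\infty$. During this time $e^{-\theta\log_2(8n^2)}\le Z_q(u)\le n^2$. So these levels form $O(\log^2n)$ intervals, on each of which $Z_q(u)$ changes by at most a factor of 2. The levels with $u\in U_q$ form one more interval.

Take the common refinement of the intervals for $u$ and $v$. On an interval ending at $q^*$, we have $\mu_q\le2\mu_{q^*}$ for both vertices. Each interval thus contributes at most 4 to (2).

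**Coverage.** Fix a deficient pair $(q,A)$. Let $\pi(u)$ be the probability under $\mu_q(u,\cdot)$ that the exit lies in $A$, and let $\pi(u)=0$ if $\rho_q(u)=\infty$. On $U_q$, the function $\pi$ is the indicator of $A$. Integrating the cut constraints over its level sets gives
$$\sum_{e=uv\in E_q}X_q(e)\,|\pi(u)-\pi(v)|\ \ge\ k-\tfrac12-j\ \ge\ (k-j)/2.\tag{3}$$

Consider $e=uv\in E_q$ and $i\le q$ with $x_{e,i}>0$. We may assume $\rho$ is finite, since otherwise $\pi(u)=\pi(v)=0$. Draw independent centers for $u$ and $v$. Let $P$ be the probability that both are near their vertices and exactly one has its exit in $A$. Each such pair gives a link that repairs $(q,A)$, and these links have total weight at least $x_{e,i}\kappa_qP$. We claim that
$$|\pi(u)-\pi(v)|\le\kappa_qP+4n^{-3}.\tag{4}$$

Write $\pi(u)-\pi(v)=\pi(u)(1-\pi(v))-\pi(v)(1-\pi(u))$. The two products sum to at most $P+2n^{-3}$, which proves (4) when $\kappa_q=1$.

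Otherwise, let $\mathcal N$ be the set of centers near $u$ or near $v$. By (1), each has $\sigma\ge\rho/2$, so its weights at $u$ and $v$ differ by a factor of at most $e^{\kappa_q}$. Let $a_u$ and $b_u$ be the $\mu_q(u,\cdot)$-masses of the centers in $\mathcal N$ with exit inside and outside $A$, and define $a_v,b_v$ likewise. Then $\pi(u)-\pi(v)$ is within $2n^{-3}$ of $a_ub_v-a_vb_u$. These two products have the same normalization, so they differ by a factor of at most $e^{2\kappa_q}$. Hence
$$|a_ub_v-a_vb_u|\le\tanh(\kappa_q)\,(a_ub_v+a_vb_u)\le\kappa_q(P+2n^{-3}),$$
which proves (4).

By (3) and (4), the repairing links have weight at least $(k-j)/2-4n^{-2}\ge(k-j)/4$. ∎

## 3 Buy-at-Bulk Network Design

For a subgraph $H$, let $\mathrm{len}_H(t,S)$ be the least total length of $k$ edge-disjoint paths from $t$ to the set $S$. The reduction to priorities rests on two facts about this quantity, neither of which involves a loss in $k$.

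PROPOSITION 4. $\mathrm{len}_H(t,r)\le\mathrm{len}_H(t,S\cup\{r\})+\max_{s\in S\cup\{r\}}\mathrm{len}_H(s,r)$.

*Proof.* Put $\Psi(\pi)=\sum_{e=uv\in H}(|\pi(u)-\pi(v)|-\ell_e)^+$. By min-cost flow duality, $\mathrm{len}_H(t,S)$ is the supremum of $k\pi(t)-\Psi(\pi)$ over $\pi\ge0$ vanishing on $S$.

Take $\pi\ge0$ with $\pi(r)=0$, and let $s$ maximize $\pi$ on $S\cup\{r\}$. Split $\pi$ into $\pi'=(\pi-\pi(s))^+$ and $\pi''=\min\{\pi,\pi(s)\}$. The absolute differences across each edge add, so $\Psi(\pi)\ge\Psi(\pi')+\Psi(\pi'')$. Therefore
$$k\pi(t)-\Psi(\pi)\le[k\pi'(t)-\Psi(\pi')]+[k\pi''(s)-\Psi(\pi'')].$$
The brackets are at most $\mathrm{len}_H(t,S\cup\{r\})$ and $\mathrm{len}_H(s,r)$. ∎

PROPOSITION 5. *If every $t\in S$ has $k$ edge-disjoint paths to $r$ in $H$, then $\sum_{t\in S}\mathrm{len}_H(t,(S\setminus\{t\})\cup\{r\})\le2\ell(H)$.*

*Proof.* We use the theorem of Lovász [19] and Cherkassky [8]: an Eulerian multigraph with a set of terminals has edge-disjoint paths between distinct terminals such that each terminal is an end of as many paths as the size of a minimum cut separating it from the others.

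Apply this to $S\cup\{r\}$ in $H$ with every edge doubled. Sending half a unit along each path ending at $t$ gives a flow of value at least $k$ within the capacities of $H$. Each path is used by at most two terminals, so these flows have total length at most $2\ell(H)$. Integrality of min-cost flow completes the proof. ∎

Round demands up to powers of two, losing a factor of 2. The natural LP chooses $x_e\in[0,1]$ and, for each terminal, a $t$–$r$ flow $f^t$ of value $k$ with $|f^t_e|\le x_e$. It minimizes $\sum_ec_ex_e+\sum_tb_t$, where $b_t=d_t\sum_e\ell_e|f^t_e|$. In this section $\Lambda$ denotes its optimum.

Suppose PRIORITY-$k$-CONNECTIVITY can be solved within $\beta$ times the value of **LP-Priority**. We repeat the following phase on the set $T'$ of terminals not yet served.

> MARK-AND-RETIRE:
> 1. Let $S$ be the $h_0=\lceil|T'|/2\rceil$ terminals of $T'$ with smallest $b_t$. Set $\tau=32\beta\Lambda/h_0$.
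> 2. While $S\ne\emptyset$:
>    - 2.1 Let the distinct demands $\Delta_1>\dots>\Delta_p$ in $S$ define levels. Solve the priority instance on $S$ with prices $c_q(e)=c_e+(h_0/|S|)\Delta_q\ell_e$, and keep the edges of $H_p$.
>    - 2.2 Mark each terminal of $S$ independently with probability $1/2$. Let $M_q$ be the marked terminals of level $q$.
>    - 2.3 For $t$ of level $q$, let $a_t=d_t\,\mathrm{len}_{H_q}(t,(M_q\setminus\{t\})\cup\{r\})$. If at least $|S|/8$ unmarked terminals have $a_t\le\tau$, remove them from $S$. Otherwise return to 2.2.
> 3. Route each of the $h_0$ terminals on its shortest $k$ edge-disjoint paths in the graph $H$ of kept edges.

LEMMA 6. *A phase takes expected polynomial time and costs $O(\beta\log h)\Lambda$.*

*Proof.* Every terminal chosen in Step 1 has $b_t\le\Lambda/h_0$. In Step 2.1, a feasible fractional solution is $X_q(e)=\max\{|f^t_e|:t\in S,\ q(t)\le q\}$. It satisfies $X_p(e)\le x_e$ and $x_{e,q}\le\sum_{t\in S:\,q(t)=q}|f^t_e|$. Its cost is thus at most
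$$\sum_ec_ex_e+\frac{h_0}{|S|}\sum_{t\in S}b_t\le2\Lambda.$$
Since $\sum_{q\ge i}\Delta_q\le2\Delta_i$, the solution found satisfies
$$c(H_p)\le2\beta\Lambda,\qquad\sum_q\Delta_q\,\ell(H_q)\le4\beta\Lambda|S|/h_0.$$

The value $a_t$ does not depend on whether $t$ is marked. Applying Proposition 5 to each $M_q$ gives
$$\mathbb E\sum_{t\text{ unmarked}}a_t=\mathbb E\sum_{t\text{ marked}}a_t\le\tau|S|/4.$$
So in expectation at least $|S|/4$ terminals are unmarked and have $a_t\le\tau$. Step 2.3 therefore succeeds with probability at least $1/7$. The loop has $R=O(\log h)$ iterations, and $c(H)\le2R\beta\Lambda$.

When $t$ is removed, the terminals of $M_{q(t)}$ have the same demand as $t$ and are removed later. By Proposition 4 and backward induction on the iterations, $d_t\,\mathrm{len}_H(t,r)\le R\tau$. The total length cost is at most $h_0R\tau=32R\beta\Lambda$. ∎

There are $O(\log h)$ phases, and every priority instance has $p=O(\log2D)$. We use the better of Proposition 1 and Theorem 3, repeating the latter until its cost is within twice the bound on its expectation.

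THEOREM 7. EC-$k$-BUY-AT-BULK *has an $O(\log^2h\cdot\min\{k\log^5n,\ \log2D\})$-approximation running in expected polynomial time. The same bound holds for the integrality gap of its natural LP.*

## 4 Hardness of Approximation

We reduce from an intermediate problem, PATH-COVER. An instance has a set of *items* and a list of *tests*. A test is a directed graph whose vertices are a source, a sink and some of the items. It contains a source–sink path, but no source–sink arc. No arc enters the source or leaves the sink. The *size* of a test is its number of items plus its number of arcs.

A set $Y$ of items *passes* a test if some source–sink path has all its items in $Y$. A *cover* passes every test, and the goal is to find a smallest cover. A *$p$-coloring* assigns levels $1,\dots,p$ to the tests so that tests sharing an item get different levels.

LEMMA 8. *Consider a $p$-colored instance of* PATH-COVER *with tests of size at most $s$ and optimum* OPT*, and let $k\ge2s+1$. In time polynomial in $k$ and the instance size, one can construct*

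*(a) an instance of* PRIORITY-$k$-CONNECTIVITY *with at most $p$ levels and optimum* OPT*;*

*(b) an instance of* EC-$k$-BUY-AT-BULK *with $D\le(4k^2p)^p$ and optimum between* OPT *and* $2\,\mathrm{OPT}$.

A 3SAT-5 formula has three distinct variables in each clause, and each variable occurs in exactly five clauses. For some constant $\epsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\epsilon_0$ fraction of the clauses [11]. We call the latter *far*.

LEMMA 9. *There is a constant $c_0>0$ such that the following holds for every sufficiently large power of two $W$. From a 3SAT-5 formula with $N$ clauses one can compute, in time $(N\log W)^{O(\log W)}$, a number $M_0$ and an instance of* PATH-COVER *with tests of size $O(W\log W)$, such that*

*(i) if the formula is satisfiable, there is a cover of size $M_0$;*

*(ii) if the formula is far, every cover has size more than $c_0WM_0$.*

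*A randomized version also outputs an $O(W\log W)$-coloring. In that version (i) always holds, and (ii) holds with probability at least $1/2$.*

THEOREM 10. *Fix $\epsilon\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$, no polynomial-time algorithm approximates* EC-$k$-BUY-AT-BULK *within $k^{1-\epsilon}2^{\log^{1-\epsilon}n}$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$, no randomized polynomial-time algorithm approximates it within $(k+\log D)^{1-\epsilon}2^{\log^{1-\epsilon}n}$. The same statements hold for* PRIORITY-$k$-CONNECTIVITY*, with $p$ in place of $\log D$.*

*Proof.* Fix $a>1/\epsilon$ and take $\log_2W=\lceil\log^aN\rceil$. Apply Lemma 9 and then Lemma 8, giving each test its own level in the deterministic case. The gap is $\Omega(W)$, and $k=O(W\log W)$. In the randomized case we also have $p+\log D=O(W\log^2W)$.

The reduction takes quasi-polynomial time, and $\log n=O(\log^{a+1}N)$. Since $(a+1)(1-\epsilon)<a$, we have $2^{\log^{1-\epsilon}n}=W^{o(1)}$. Each ratio in the theorem is thus $W^{1-\epsilon+o(1)}$, which is below the gap. ∎

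The theorem also applies to the vertex-disjoint problem of [6]. Replace each vertex by $k$ copies. Replace each edge $e=uv$ by an edge $u_ev_e$ of the same cost, with free edges from $u_e$ and $v_e$ to the copies of $u$ and $v$. Join a new vertex for each terminal, and one for the root, to the corresponding copies by free edges. This preserves the optimum and multiplies $n$ by $O(k)$.

### 4.1 Giving Each Terminal a Private Network

We prove Lemma 8. Each test $t$ becomes a terminal, whose level is its color.

**Shared edges.** Each item $w$ becomes an *item edge* $w^-w^+$. At each end $y\in\{w^-,w^+\}$, attach a path of new vertices, called a *stem*. The stem has two consecutive vertices $a(y,t),b(y,t)$ for every test $t$ containing $w$. Starting from $y$, these pairs appear in order of *decreasing* level, with $a(y,t)$ before $b(y,t)$. Let $I(y,t)$ be the part of the stem from $y$ to $a(y,t)$.

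**Private edges.** For test $t$, abbreviate $a(y,t)$ and $b(y,t)$ to $a(y)$ and $b(y)$. Add new edges, *private* to $t$, to form the following edge-disjoint paths.

1. For each end $y$ of each item of $t$, the path $t,\ a(y),\ b(y),\ r$. Its middle edge is the existing stem edge.
2. For each arc $(w,w')$ between items of $t$, the path $t,\ a(w'^-),\ a(w^+),\ r$.
3. Enough parallel edges $tr$ to bring the number of paths to $k-1$.

Call the resulting flow the *base flow* of $t$. Finally, add a private edge from $t$ to $a(w^-)$ for each arc from the source to $w$. Add a private edge from $a(w^+)$ to $r$ for each arc from $w$ to the sink. The terminal has at most $4k$ private edges.

Let $G(Y,t)$ consist of the stems, the item edges of $Y$, and the private edges of all terminals of level at most $q(t)$. We claim that *$t$ has $k$ edge-disjoint paths to $r$ in $G(Y,t)$ if and only if $Y$ passes $t$.*

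Suppose $w_1,\dots,w_m\in Y$ are the items of a source–sink path. The base flow then has an augmenting path. It goes from $t$ to $a(w_1^-)$, down that stem, across the item edge, and up the other stem to $a(w_1^+)$. It reaches $a(w_2^-)$ by reversing the middle edge of a path of type 2. It continues in this way to $a(w_m^+)$, and then to $r$. The only private edges in the resulting flow are those of $t$.

Now suppose $Y$ does not pass $t$. Call $w\in Y$ *reached* if the test has a path from the source to $w$ with all its items in $Y$. Let $S$ consist of

- the terminal $t$;
- $I(w^-,t)$ for each item $w$ entered by an arc from the source or from a reached item;
- $I(w^+,t)$ for each reached item $w$.

We check that every edge leaving $S$ carries base flow out of $S$.

- Private edges of other terminals that meet $S$ have level greater than $q(t)$, so they are absent.
- An item edge of $Y$ has both ends in $S$ or neither.
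- The stem edge leaving $I(y,t)$ carries a path of type 1 outward.
- A private edge at $t$ or at a vertex $a(w^-)\in S$ either stays in $S$ or carries base flow outward.
- At a vertex $a(w^+)\in S$, the edges to $t$ and to the vertices $a(w'^-)$ stay in $S$. The edges to $r$ carry base flow, because a reached item has no arc to the sink.

The base flow is therefore maximum, and the claim follows.

For (a), give item edges price 1 and stem edges price 0 at every level. A private edge of $t$ has price $\infty$ below level $q(t)$ and price 0 from that level on. By the claim, the optimum is OPT.

For (b), let $B=4k^2p$. Item edges have fixed charge 1 and length 0, and stem edges are free. A terminal of level $q$ has demand $B^{p-q}$. Its private edges have fixed charge 0 and length $B^{q-p}/(4kp)$.

A terminal pays at most $1/p$ for all of its own private edges, so there is a routing of cost at most $\mathrm{OPT}+h/p$. Some level has at least $h/p$ tests, and they have disjoint items. Hence $h/p\le\mathrm{OPT}$.

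Conversely, take any routing and let $Y$ be the items whose edges it uses. By the claim, a terminal whose test is not passed must use a private edge of a greater level. It pays at least $B/(4kp)=k>s$ for doing so. Adding all items of these tests to $Y$ gives a cover no larger than the cost of the routing. ∎

### 4.2 Hard Instances with Small Tests

We prove Lemma 9. An item will be a possible value of a short linear sketch of the assignments to $O(\log W)$ clauses. A test follows a random walk that replaces one clause at a time. For a far formula, each step reduces the number of surviving paths by a constant factor in norm, even if a small constant fraction of all items is available.

Let $\mathbb F$ be the field with $W$ elements. Index the seven satisfying assignments of each clause by a fixed set $\Sigma\subset\mathbb F$. For clauses $u,v$, let $R_{uv}\subseteq\Sigma^2$ be the pairs of assignments that agree on all common variables.

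A *random move* is a pair of clauses $(u,v)$. With probability $1/2$, they are independent and uniform. Otherwise the move is *checked*: choose a uniform variable, and let $u,v$ be independent uniform clauses containing it. In both cases each clause is uniformly distributed.

PROPOSITION 11. *There is a constant $\xi>0$ such that, for a far formula and all non-negative $F,F'$,*
$$\mathbb E_{(u,v)}\sum_{(\alpha,\beta)\in R_{uv}}F(u,\alpha)F'(v,\beta)\le(1-\xi)\,\|P\|\,\|P'\|.$$
*Here $P(u)=\sum_\alpha F(u,\alpha)$ and $\|P\|^2=\mathbb E_uP(u)^2$, and likewise for $P'$.*

*Proof.* Let $\epsilon_1=\epsilon_0/3$. Any two labelings of the clauses by $\Sigma$, one for $u$ and one for $v$, violate a checked move with probability at least $\epsilon_1$. To see this, give each variable the value that the second labeling gives it in a random clause containing it. A clause violated by this assignment must disagree with its first label on one of its three variables.

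Normalize $\|P\|=\|P'\|=1$, and let $m,m'\le1$ be the means of $P,P'$. The expectation over independent moves is at most $mm'$.

The expectation over checked moves is $\mathbb E[P(u)P'(v)s(u,v)]$. Here $s(u,v)$ is the probability that labels drawn in proportion to $F(u,\cdot)$ and $F'(v,\cdot)$ lie in $R_{uv}$; a zero row uses any label. This expectation is at most 1. Since $\mathbb Es\le1-\epsilon_1$, it is also at most $1-\epsilon_1+\|P-m\|+\|P'-m'\|$.

If $mm'\le1-\epsilon_1^2/32$, the overall expectation is at most $1-\epsilon_1^2/64$. Otherwise $\|P-m\|=\sqrt{1-m^2}\le\epsilon_1/4$, and similarly for $P'$, so it is at most $1-\epsilon_1/4$. Take $\xi=\epsilon_1^2/64$. ∎

**The walk.** Let $\eta>0$ be a sufficiently small constant, depending on $\xi$. By [23], one can construct $a_1,\dots,a_{2b}\in\mathbb F$, with $b=O(\log W)$, such that $|\mathbb E_j\chi(a_j)|\le\eta$ for every non-trivial additive character $\chi$.

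Call the indices $1,\dots,2b$ *slots*. A *context* places one clause in each of exactly $b$ slots, with repetition allowed. A *core* does so in exactly $b-1$ slots. Let $\mathcal C$ be the set of contexts, so $|\mathcal C|\le(4N)^b$.

A *step* chooses a uniform core $K$, two independent uniform empty slots $j,j'$ of $K$, and a random move $(u,v)$. It leads from $C=K+(j,u)$ to $C'=K+(j',v)$. Both contexts are uniform, so conditioning on $C$ defines a stationary random walk on $\mathcal C$. The step *allows* $y\to y'$ if $y+a_j\alpha=y'+a_{j'}\beta$ for some $(\alpha,\beta)\in R_{uv}$.

For functions on $\mathcal C\times\mathbb F$, use the inner product $\langle f,g\rangle=\mathbb E_C\sum_yf(C,y)g(C,y)$. Define an operator $\mathcal A$ by
$$\langle f,\mathcal Ag\rangle=\mathbb E_{\rm step}\sum_{z\in\mathbb F}\ \sum_{(\alpha,\beta)\in R_{uv}}f(C,z+a_j\alpha)\,g(C',z+a_{j'}\beta).$$
Its norm is at most 49. Call $f$ *sparse* if each $f(C,\cdot)$ has at most $\eta W$ non-zero values.

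PROPOSITION 12. *For a far formula and sparse $f,g\ge0$, we have $\langle f,\mathcal Ag\rangle\le(1-\xi/2)\|f\|\|g\|$.*

*Proof.* With $j$ ranging over the empty slots of $K$, define
$$F_{K,z}(u,\alpha)=\mathbb E_j\,f(K+(j,u),\,z+a_j\alpha),\qquad P(K,u,z)=\sum_\alpha F_{K,z}(u,\alpha).$$
Let $\|P\|^2=\mathbb E_{K,u}\sum_zP(K,u,z)^2$, and define $P'$ from $g$ in the same way. Applying Proposition 11 for each $(K,z)$, and then Cauchy–Schwarz, gives $\langle f,\mathcal Ag\rangle\le(1-\xi)\|P\|\|P'\|$. The triangle inequality gives $\|P\|\le7\|f\|$. It suffices to improve this to $\|P\|\le(1+O(\sqrt\eta))\|f\|$.

For $\varphi:\mathbb F\to\mathbb R_{\ge0}$, define the *overlap*
$$O_j(\varphi)=\sum_{\alpha\ne\beta}\sum_z\varphi(z+a_j\alpha)\,\varphi(z+a_j\beta).$$
By Parseval's identity and the choice of the $a_j$, its average over all slots is at most $42(\|\varphi\|_1^2/W+\eta\|\varphi\|_2^2)$. Overlaps are non-negative, so the average over any set of at least $b$ slots is at most twice this.

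Choose $(K,u,j)$ uniformly and let $C=K+(j,u)$. Given $C$, the slot $j$ is uniform among $b$ slots. Given $(K,u)$, it is uniform among $b+1$ slots. Sparsity gives $\|f(C,\cdot)\|_1^2\le\eta W\|f(C,\cdot)\|_2^2$, and we have $\|P(K,u,\cdot)\|_1=7\,\mathbb E_j\|f(C,\cdot)\|_1$. It follows that
$$\mathbb E\,O_j(f(C,\cdot))+\mathbb E\,O_j(P(K,u,\cdot))=O(\eta)\|f\|^2.\tag{5}$$

Next, write
$$\|P\|^2=\mathbb E_{K,u,j}\sum_{z,\alpha}P(K,u,z)\,f(C,z+a_j\alpha).$$
For fixed $(K,u,j)$, view each term as an edge of a 7-regular bipartite multigraph, joining $z$ on the left to $y=z+a_j\alpha$ on the right. Let each $z$ select one incident edge maximizing $f(C,y)$. Let each $y$ select one maximizing $P(K,u,z)$. The edges selected by both ends form a matching, so they contribute at most $\|P(K,u,\cdot)\|_2\|f(C,\cdot)\|_2$.

If an edge $zy$ is not selected by $z$, then $f(C,y)^2\le f(C,y)f(C,y^*)$, where $zy^*$ is the selected edge. So the sum of $f(C,y)^2$ over such edges is at most $O_j(f(C,\cdot))$. By Cauchy–Schwarz, they contribute at most $\sqrt{7\,O_j(f(C,\cdot))}\,\|P(K,u,\cdot)\|_2$. The symmetric bound holds for edges not selected by $y$.

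Taking expectations and using (5) yields $\|P\|^2\le\|P\|\|f\|+O(\sqrt\eta)\|f\|^2$, which gives the required bound. ∎

**The instance.** Set $L=\lceil16\ln W/\xi\rceil$ and $M_0=(L+1)|\mathcal C|$. The items are the triples $(i,C,y)\in\{0,\dots,L\}\times\mathcal C\times\mathbb F$.

Every walk of $L$ steps, through contexts $C_0,\dots,C_L$, gives a test on the items $(i,C_i,y)$. The source has arcs to all its items in layer 0, and all its items in layer $L$ have arcs to the sink. Consecutive layers are joined by the transitions that the step allows. Each $y$ has at most 49 successors, so a test has size $O(W\log W)$. There are $(N\log W)^{O(\log W)}$ tests.

**Proof of (i).** Let $\alpha(u)\in\Sigma$ be the restriction of a satisfying assignment to clause $u$. For every $(i,C)$, choose the item with $y=\sum_ja_j\alpha(C(j))$, summing over the occupied slots. Every step allows the transition between these values, so these $M_0$ items form a cover.

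**Proof of (ii).** Let $|Y|\le c_0WM_0$. Call $(i,C)$ *heavy* if more than $\eta W$ of its items lie in $Y$. At most a $c_0/\eta$ fraction of the pairs are heavy. Call a walk *typical* if it visits at most $8c_0L/\eta$ heavy pairs. By Markov's inequality, a random walk is typical with probability at least $3/4$.

Let $\zeta=(\xi/600)^2$. Give item $(i,C,y)$ the weight $\omega_i(C,y)$, equal to 0 if it is not in $Y$, to $\zeta$ if it is in $Y$ and $(i,C)$ is heavy, and to 1 otherwise. Consider the operator $\mathcal A_i=\sqrt{\omega_{i-1}}\,\mathcal A\,\sqrt{\omega_i}$. Its entries are non-negative, so its norm is attained on non-negative functions. Split each function into its heavy part and the rest, which is sparse after weighting. Proposition 12 gives
$$\|\mathcal A_i\|\le1-\xi/2+3\cdot49\sqrt\zeta\le1-\xi/4.$$

Let the weight of a source–sink path be the product of its item weights. The expected total weight of the paths in a random test is at most
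$$\langle\sqrt{\omega_0},\ \mathcal A_1\cdots\mathcal A_L\sqrt{\omega_L}\rangle\le We^{-\xi L/4}.$$
Choose $c_0$ so that $\zeta^{8c_0/\eta}\ge e^{-\xi/8}$. A typical test passed by $Y$ then has a path of weight at least $e^{-\xi L/8}$. Hence
$$\Pr[\text{typical and passed}]\le We^{-\xi L/8}\le e^{-\xi L/16}\le1/W.\tag{6}$$
This is below $3/4$, so $Y$ is not a cover.

**The randomized version.** Draw $M=\lceil512/\xi\rceil W|\mathcal C|$ independent random walks. Two of them share an item with probability at most $(L+1)/|\mathcal C|$. Discard each walk that shares an item with more than $40M(L+1)/|\mathcal C|$ others. By Markov's inequality, applied twice, at most $M/4$ walks are discarded with probability at least $0.9$. Greedy coloring of the remaining tests uses $O(W\log W)$ levels, and (i) still holds.

Suppose the formula is far, and consider sets $Y$ with $|Y|\le c_0WM_0$. They give rise to at most $2^{M_0}$ sets of heavy pairs. For each of these, Hoeffding's inequality shows that fewer than $M/2$ sampled walks are typical with probability at most $e^{-M/8}$.

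There are at most $2^{WM_0}$ sets $Y$. For each, (6) shows that at least $M/4$ sampled walks are both typical and passed with probability at most
$$2^Me^{-\xi LM/64}\le e^{-\xi LM/128}\le e^{-4LW|\mathcal C|},$$
provided $W$ is large. Both union bounds tend to 0 as $W$ grows.

Thus, with probability at least $1/2$, at most $M/4$ walks are discarded and every such $Y$ fails more than $M/4$ sampled tests. Each such $Y$ then fails a test that was kept. This completes the proof of Lemma 9. ∎
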